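\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{On the Optimal Redundancy of Tree Codes and Its Relation to
Directed Polymers Above a Random Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tree codes of depth $n$ for a finite--alphabet memoryless source, at a
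rate $R$ in the interior of the distortion--rate curve. Under a nondegeneracy
condition on the test channel, and with no symmetry assumption, we prove that the
least distortion of such a code is $D(R)+(\kappa+o(1))|D'(R)|(\ln n)/n$, where
$\kappa$ is given by a Gaussian variational formula. This constant exceeds the block
coding value $1/2$. It can be arbitrarily large, and it can be smaller than the value
$3/2$ of the classical directed polymer on a tree. A single--letter criterion decides
whether the usual i.i.d.\ tree ensemble attains it. Inside a straight segment of the
curve, the same formula holds with $\kappa=1/2$.

\vspace{0.4cm}
\noindent
{\bf Index Terms:} tree coding, rate--distortion theory, redundancy, directed
polymer, branching random walk, persistence exponent.
\end{abstract}

\section{Introduction}

The question of how well a source can be compressed by a tree code goes back to
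Jelinek \cite{Jelinek69}. Gallager \cite{Gallager74} treated symmetric sources, and
Davis and Hellman \cite{DH75} showed that tree codes approach the distortion--rate
function $D(R)$ of a general memoryless source. Merhav \cite{Merhav08} recognized the
i.i.d.\ tree ensemble as a directed polymer in a random medium (DPRM), and deduced
that, under a symmetry condition, it attains $D(R)$ almost surely. Results on
branching random walks sharpen this statement. Those of Addario--Berry and Reed
\cite{AR09} and of Hu and Shi \cite{HS09} give an excess distortion of
$\frac32|D'(R)|(\ln n)/n$ at depth $n$ in the symmetric case. Without symmetry, the
source acts as a random environment in time. The first--order limit then follows from
Huang and Liu \cite{HL14}, and the logarithmic term, whose coefficient is at least
$3/2$, from Mallein and Mi{\l}o\'s \cite{MMbrw}. These refinements all describe one
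particular ensemble. For block codes, on the other hand, the optimum is known: under
regularity conditions, the coefficient is $1/2$ \cite{Pilc68},\cite{ZYW97} (see
\cite{Tan26} for the excess--distortion criterion).

The purpose of this paper is to find the coefficient $\kappa$ of the {\it best} tree
code of a given depth. We do so for finite alphabets and interior rates, when the
optimal test channel is nondegenerate, and also inside straight segments of $D(R)$.
No symmetry is assumed. Two ingredients are needed: a converse that holds for all
tree codes, and an ensemble that is in general better than the i.i.d.\ one. In polymer
language, the winning path must keep its accumulated energy above a wall formed by
the source. The designer can help it by biasing the composition of the codewords by an
amount of order $\sqrt t$ at distance $t$ from either end of the block. Both the gain
and the price of such a bias are of order $\ln n$, and $\kappa$ expresses the best
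balance between them.

This leads to conclusions that cannot be seen from the i.i.d.\ ensemble. In the cases
just described, that ensemble has the optimal coefficient if and only if a certain
single--letter variance vanishes. The variance may be positive even under the symmetry
condition of \cite{Merhav08}, and then $\kappa<3/2$. In the other direction, $\kappa$
is unbounded already among ternary sources with the Hamming distortion measure. The
almost--sure theorem of \cite{Merhav08} is recovered at interior rates, with a rate of
convergence.

The paper is organized as follows. Section 2 fixes the notation and recalls what is
needed from rate--distortion theory and from the theory of random walks above a random
wall. Section 3 states, illustrates and proves the results. Section 4 summarizes them
and lists what remains open.

\section{Notation Conventions and Background}
\subsection{Notation Conventions}

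Random variables (RV's) taking values in the source and reproduction alphabets are
written in capitals, their values in lower case, and strings in boldface. Expectation
is $\bE$, the $L^2$ norm of an RV is $\|\cdot\|_2$, and relative entropy is
$D(\cdot\|\cdot)$, in nats. We write $u^+=\max\{u,0\}$ and $\ln^+u=(\ln u)^+$. The
positive constants $c$ and $C$ may change from line to line. Unless otherwise stated,
they depend only on the single--letter data introduced next.

\subsection{Background}
\label{back}

Let $P=\{p(x)\}$ be a memoryless source with full support on a finite alphabet
$\calX$, let $\calY$ be a finite reproduction alphabet, and let
$\rho:\calX\times\calY\to[0,\infty)$ be the distortion function. Throughout,
\begin{equation}
\label{rate}
R=\ln d\ \mbox{ for an integer } d\ge2,\qquad R<R(D_{\min}),
\end{equation}
where $R(\cdot)$ is the rate--distortion function and
$D_{\min}=\bE\min_y\rho(X,y)$. Then $\beta\dfn-1/D'(R)$ is positive and finite. The
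optimal test channels at rate $R$ form a convex set. We fix one of them, $V$, whose
output distribution $Q^*=\{q(y)\}$ has the largest support, $\calY_0$. The optimality
conditions \cite[Section 9.4]{Gallager68} are
\begin{equation}
\label{kkt}
V(y|x)=\frac{q(y)e^{-\beta\rho(x,y)}}{Z(x)},\qquad
w(y)\dfn\sum_x\frac{p(x)e^{-\beta\rho(x,y)}}{Z(x)}\le1,
\end{equation}
where $Z(x)$ is the normalizing constant and $w(y)=1$ on $\calY_0$. Put
$\nu(x,y)=p(x)V(y|x)$. Define the {\it branch energy} and the backward channel by
\begin{equation}
\label{energy}
\eps(x,y)=R+\beta\rho(x,y)+\ln Z(x),\qquad
W(x|y)=\frac{p(x)e^{R-\eps(x,y)}}{w(y)}.
\end{equation}
Then $V(y|x)=d\,q(y)e^{-\eps(x,y)}$, $\nu(x,y)=q(y)W(x|y)$, and
$\bE_\nu\eps=R-I(X;Y)=0$. Let $b=\max|\eps|$. With $(X,Y)\sim\nu$, set
$\bar\eps(x)=\bE\{\eps|X=x\}$, $\phi(y)=\bE\{\eps-\bar\eps(X)|Y=y\}$, and
\begin{equation}
\sigma_A^2=\Var\bar\eps(X),\qquad \sigma_Q^2=\bE\Var(\eps|X),\qquad
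\tau^2=\Var\phi(Y).
\end{equation}
Here $\sigma_Q>0$, since otherwise $V(\cdot|x)=Q^*$ for all $x$ and $R=0$. Let
$\calY_1$ be the set of letters $y$ for which $\eps(\cdot,y)$ is not constant. For
$y\notin\calY_1$, (\ref{energy}) gives $\eps(\cdot,y)=R-\ln w(y)\ge R$. In
particular, $Q^*(\calY_1)>0$.

We next describe the Gaussian fluctuations of joint types around $\nu$. Let $\Omega$
be the space of real arrays on $\calX\times\calY_0$ whose entries sum to zero. Let
$\Pi$ be the law of $M$ independent centered Gaussian elements
$\omega_1,\ldots,\omega_M$ of $\Omega$ with
$\Var\langle\omega_k,f\rangle=\Var_\nu f$ for all $f$. Define
\begin{equation}
\label{gauss}
\begin{gathered}
\xi_k(x)=\sum_y\omega_k(x,y),\qquad \eta_k(y)=\sum_x\omega_k(x,y),\qquad
\zeta_k(x,y)=\omega_k(x,y)-\eta_k(y)W(x|y),\\
s_k=\langle\omega_k,\eps\rangle,\qquad S_k=s_1+\cdots+s_k,\qquad
A_M=\{S_k>-1\mbox{ for }1\le k\le M\}.
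\end{gathered}
\end{equation}
Thus $\xi=(\xi_k)_{k\le M}$ describes the source, $\eta$ the codeword, and $S$ the
accumulated energy. The map $\omega\mapsto(\eta,\zeta)$ is a linear bijection. Under
$\Pi$, $\eta$ and $\zeta$ are independent, and each is nondegenerate on its own linear
space. Moreover, the RV's $\tilde s_k=s_k-\langle\xi_k,\bar\eps\rangle$ are i.i.d.\
${\cal N}(0,\sigma_Q^2)$ and independent of $\xi$. Given $\xi$, therefore, $A_M$ is
the event that a random walk stays above a frozen random wall.

Mallein and Mi{\l}o\'s \cite[Theorems 1.1 and 1.9]{MMwall} proved the following. For
independent standard Brownian motions $B,B'$, and for $u>0$ and $v\ge0$,
\[
-\frac{\ln\Pr\{u+B_t\ge vB'_t\mbox{ for all }t\le M\,|\,B'\}}{\ln M}
\longrightarrow\gamma_{\rm w}(v)\quad\mbox{a.s.\ and in }L^1,
\]
where $\gamma_{\rm w}(0)=1/2$ and $1/2<\gamma_{\rm w}(v)<\infty$ for $v>0$. The
almost--sure limit is the same if $t$ is restricted to the integers. Using the first
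statement for the upper bound, and the second with Fatou's lemma for the lower bound,
we get
\begin{equation}
\label{wall}
\lim_{M\to\infty}\frac{-\bE\ln\Pi(A_M|\xi)}{\ln M}
=\gamma_0\dfn\gamma_{\rm w}(\sigma_A/\sigma_Q).
\end{equation}

Three standard inequalities will be used. The first is the variational bound
$D(\mu\|\mu')\ge\bE_\mu f-\ln\bE_{\mu'}e^f$. The second is Hardy's inequality,
$\sum_{k\le M}k^{-2}(a_1+\cdots+a_k)^2\le4\sum_{k\le M}a_k^2$. The third is
Talagrand's inequality \cite{Talagrand96}: any law $\mu$ on $\mathbb R^M$ can be
coupled with $\mu'={\cal N}(0,\sigma^2I)$ so that the mean squared distance is at most
$2\sigma^2D(\mu\|\mu')$.

\section{Main Result}
\subsection{Statement and Discussion}

A {\it tree code} of depth $n$ is a Cayley tree with branching ratio $d$ and a letter
of $\calY$ on each branch. Its codebook $\calC\subseteq\calY^n$ consists of the
strings read along the walks from the root to the leaves. The encoder sees
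$\bX=(X_1,\ldots,X_n)$ and sends the $n$ digits of a walk of least distortion. The
decoder outputs one letter for each digit, without delay. Let $D_n(R)$ be the least
expected per--letter distortion among all tree codes of depth $n$.

We measure the performance of a codebook by its ground--state energy
\begin{equation}
\Delta_n=\min_{\by\in\calC}\sum_{t=1}^n\eps(X_t,y_t)
=\beta\min_{\by\in\calC}\sum_{t=1}^n\rho(X_t,y_t)+\sum_{t=1}^n[R+\ln Z(X_t)].
\end{equation}
The last sum does not depend on the code, and its mean is $-n\beta D(R)$. It is the
centering familiar from the study of pointwise redundancy \cite{Kontoyiannis00}. The
expected per--letter distortion of the code is thus $D(R)+\bE\Delta_n/(\beta n)$.

Every distribution $Q$ on $\calY^n$ defines an ensemble of tree codes, drawn
independently of the source. Given the first $t-1$ generations, the labels of
generation $t$ are independent, and each is drawn from
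$Q(y_t|y_1,\ldots,y_{t-1})$, where $y_1,\ldots,y_{t-1}$ are the labels of its
ancestors. The choice $Q=(Q^*)^n$ is the {\it i.i.d.\ ensemble} of \cite{Merhav08}.
For it, \cite[Corollary 1.3]{MMbrw}, applied with displacements $-\rho$ and
$\theta^*=\beta$, states that
\begin{equation}
\label{iid}
\Delta_n/\ln n\longrightarrow\kappa_0\dfn\tfrac12+2\gamma_0\quad\mbox{in probability.}
\end{equation}

The optimal constant is obtained by reweighting the law of $\eta$ in (\ref{wall}).
Define
\begin{equation}
\label{Phi}
\Phi_M=\inf_F\Big[\ln\bE F(\eta)-\bE\ln\bE\{F(\eta)1_{A_M}|\xi\}\Big],\qquad
\gamma=\liminf_{M\to\infty}\frac{\Phi_M}{\ln M},\qquad \kappa=\frac12+2\gamma.
\end{equation}
The expectations are under $\Pi$, and $F$ ranges over the positive continuous
functions that are bounded and bounded away from zero. Jensen's inequality and the
choice $F\equiv1$ give $0\le\gamma\le\gamma_0$. For the converse we need one of two
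assumptions.

\medskip\noindent
{\bf (A)} {\it The vectors $W(\cdot|y)$, $y\in\calY_0$, are linearly independent, and
$w(y)<1$ for $y\notin\calY_0$.}

\smallskip\noindent
{\bf (B)} {\it The function $D(\cdot)$ is affine in a neighborhood of $R$.}

\medskip\noindent
Assumption (A) is the nondegeneracy condition. It holds, for instance, whenever $Q^*$
has full support and the matrix $\{e^{-\beta\rho(x,y)}\}$ has rank $|\calY|$.

\begin{theorem}
\label{main}
Let $R$ satisfy (\ref{rate}).

{\rm(a)} For every $\kappa'>\kappa$ there is a sequence of tree code ensembles with
$\|(\Delta_n-\kappa'\ln n)^+\|_2=O(\sqrt{\ln n})$. Both these ensembles and the
i.i.d.\ ensemble satisfy $|\Delta_n|=O(\ln^5n)$ almost surely.

{\rm(b)} Under (A) or (B), the limit inferior in (\ref{Phi}) is a limit, and
\begin{equation}
\label{expansion}
D_n(R)=D(R)+(\kappa+o(1))\frac{\ln n}{\beta n}.
\end{equation}
Moreover, $\Pr\{\Delta_n\le\kappa''\ln n\}\to0$ for every $\kappa''<\kappa$ and every
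sequence of tree codes.
\end{theorem}

The second theorem locates $\kappa$. Under (A) there is a function $g$ on $\calX$ such
that $h(x,y)=\eps(x,y)+g(x)$ satisfies $\bE_\nu\{h|Y\}=0$. Let
$\sigma_g^2=\Var_\nu g$ and $\sigma_h^2=\Var_\nu h\ge\sigma_Q^2$.

\begin{theorem}
\label{value}
Let $R$ satisfy (\ref{rate}).

{\rm(a)} If $\tau=0$, then $\kappa=\kappa_0$. In general,
$\displaystyle\kappa\le\kappa_0-\frac{(\sigma_A^2+\sigma_Q^2)\tau^2}{8\pi\sigma_Q^4}$.

{\rm(b)} Under (A), $\kappa>\frac12$, and also
$\kappa\ge\frac12+\frac18[(\sigma_g/\sigma_h-1)^+]^2$.

{\rm(c)} Under (B), $\kappa=\frac12$.
\end{theorem}

Several comments are in order. First, under (A) or (B), the coefficient $\kappa_0$ of
the i.i.d.\ ensemble is optimal if and only if $\tau=0$. We have $\tau=0$, for example,
when $Q^*$ is uniform and a group of symmetries of $(P,\rho)$ acts transitively on
$\calY$.

Second, the symmetry condition of \cite{Merhav08} is that the law of $\rho(x,Y)$,
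$Y\sim Q^*$, does not depend on $x$. Then $Z$ and $\bar\eps$ are constant, so that
$\kappa_0=3/2$, and for the i.i.d.\ ensemble the law of $\{\Delta_n\}$ is the same for
all source sequences. Theorem \ref{main}(a), whose proof applies to any optimal $Q^*$,
therefore gives distortion $D(R)+O(n^{-1}\ln^5n)$ almost surely for every individual
sequence.

Third, that symmetry condition does not make the ensemble optimal. Let $V$ be the
$3\times3$ matrix with rows $(a_1,a_2,a_3)$, $(a_2,a_1,a_3)$, $(a_3,a_2,a_1)$, where
$a_1>a_2>a_3>0$ is a probability vector of entropy $\ln(3/2)$. Let $\rho=-\ln V$, and
let $P$ be the input that makes the output uniform. As $a_3\to0$, the limits of $a_1$
and $P$ are approximately $0.86$ and $(0.34,0.27,0.39)$. So for small $a_3$, $P$ is a
distribution and $V$ is invertible. Then (\ref{kkt}) holds with $\beta=1$ and
$R=\ln2$, and both (A) and the symmetry condition hold. But
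$\phi(3)-\ln(2/(3a_1))\to0$, so $\tau>0$ and $1/2<\kappa<3/2$.

Finally, $\kappa$ is unbounded. Take the ternary Hamming distortion and $R=\ln2$. Let
$P$, with $H(P)>\ln2$, tend to a distribution of full support and entropy $\ln2$. Then
$D=D(R)\to0$. Eventually $Q^*$ has full support, $W$ has diagonal entries $1-D$ and
off--diagonal entries $D/2$, and (A) holds. With $g=-\ln p-H(P)$, the variance
$\sigma_g^2$ has a positive limit, whereas
$\sigma_h^2=D(1-D)\ln^2[2(1-D)/D]\to0$. Hence $\kappa\to\infty$.

\subsection{The Gaussian Problem}

Both halves of Theorem \ref{main} pass through an entropy form of (\ref{Phi}). Let $M$
be large and $K=\lceil\ln M\rceil$. Call a law $\mu$ on $\Omega^M$ {\it admissible} if
its $\xi$--marginal is $\Pi_\xi$, and define
\begin{equation}
\calD(\mu)=D(\mu\|\mu_\eta\times\Pi_\zeta),\qquad U=\max_{k\le M}(-1-S_k)^+,\qquad
\Psi_M=\inf_{\mu\ {\rm admissible}}\big[\calD(\mu)+K\,\bE_\mu U^2\big].
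\end{equation}
Let $A_M^+=\{S_1,\ldots,S_M>0,\ S_M>\sqrt M\}\subset A_M$. This event contains
$\{s_k>1\mbox{ for all }k\}$. Hence
$-\ln\Pi(A_M^+|\xi)\le C\sum_k(1+|\xi_k|^2)$, which is integrable.

\begin{lemma}
\label{dual}
We have $\Psi_M\le\Phi_M$. For large $M$, there is a bounded continuous $F\ge1/2$ with
$\bE F(\eta)=1$ and
\begin{equation}
\label{goodF}
-\bE\ln\bE\{F(\eta)1_{A_M^+}|\xi\}\le(1+K^{-1/2})\Psi_M+C\sqrt K.
\end{equation}
Consequently, $\Phi_M-\Psi_M=O(\sqrt{\ln M})$.
\end{lemma}

\begin{proof}
Given $F$, normalized so that $\bE F=1$, let
$d\mu/d\Pi=F1_{A_M}/\bE\{F1_{A_M}|\xi\}$. This law is admissible, it is carried by
$A_M$, and
\begin{equation}
\label{gibbs}
\calD(\mu)\le D(\mu\|(F\Pi_\eta)\times\Pi_\zeta)=-\bE\ln\bE\{F1_{A_M}|\xi\}.
\end{equation}
Hence $\Psi_M\le\Phi_M$.

Now take an admissible $\mu$ with $\calD(\mu)+K\bE U^2\le\Psi_M+1$. We first move it
into $A_M^+$. The array
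$\omega^\circ(x,y)=\nu(x,y)[\eps(x,y)-\bar\eps(x)]/\sigma_Q^2$ has $\xi^\circ=0$ and
$s^\circ=1$. Let $T=\lfloor U\rfloor+2$, and let $\mu'$ be the law of
\[
\omega'_k=\omega_k+\big(T\,1\{k=1\}+M^{-1/2}\big)\omega^\circ,\qquad k\le M.
\]
Then $\mu'$ is admissible and is carried by $A_M^+$. Use coordinates in which
$\Pi_\zeta$ is standard normal. We have $\zeta'=\zeta+v$, where $v$ is a function of
$T$ with $|v|^2\le CT^2$, and $\eta'$ is a function of $(\eta,T)$. The mean divergence
from $\Pi_\zeta$ of the law of $\zeta$ given $(\eta,T)$ is
\[
\calD_1=\calD(\mu)+I(\zeta;T|\eta)\le\calD(\mu)+H(T)\le\calD(\mu)+\bE T.
\]
The variational bound gives $\bE|\bE\{\zeta|\eta,T\}|^2\le2\calD_1$. By convexity of
the divergence and the Cauchy--Schwarz inequality,
\[
\calD(\mu')\le\calD_1+\bE\langle\zeta,v\rangle+\tfrac12\bE|v|^2
\le\Big(\sqrt{\calD_1}+\sqrt{\bE|v|^2/2}\Big)^2
\le(1+K^{-1/2})\calD(\mu)+C\sqrt K(1+\bE U^2).
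\]
For large $M$ we have $C\sqrt K\le K$, so $\calD(\mu')$ is bounded by the right side of
(\ref{goodF}).

It remains to replace $\mu'_\eta$ by a density. Let $k(\xi,\eta)$ be the density of the
measure $\Pi(\xi\in\cdot\,,A_M^+|\eta)$ with respect to $\Pi_\xi$. It is a ratio of
nondegenerate Gaussian densities, multiplied by $\Pi(A_M^+|\xi,\eta)$. Since $A_M^+$ is
open, $k$ is lower semicontinuous in $\eta$. The log--sum inequality gives
$\calD(\mu')\ge-\bE\ln\int k(\xi,\eta)\,d\mu'_\eta$. Choose continuous, compactly
supported probability densities $F_j$, relative to $\Pi_\eta$, such that
$F_j\Pi_\eta\to\mu'_\eta$ weakly. For every $\xi$,
\[
\liminf_j\bE\big\{\tfrac12(1+F_j)1_{A_M^+}\big|\xi\big\}
\ge\tfrac12\int k(\xi,\eta)\,d\mu'_\eta.
\]
The negative logarithms of these conditional expectations are bounded above by the
integrable RV $\ln2-\ln\Pi(A_M^+|\xi)$. By the reverse Fatou lemma, $F=(1+F_j)/2$
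satisfies (\ref{goodF}) for large $j$, after enlarging $C$. The last assertion follows
from $A_M^+\subset A_M$ and $\Phi_M=O(\ln M)$.
\end{proof}

\subsection{The Direct Part}

We use the second moment method with a barrier, as is customary for branching random
walks \cite{AR09},\cite{HS09}. The division of the walk into a rising part, a middle
part and a falling part is also taken from that literature (see \cite{MMbrw}). The
additional step is to use the function $F$ of Lemma \ref{dual} on every scale.

For strings $\bx,\by$, write $\calE_k=\sum_{t\le k}\eps(x_t,y_t)$. Let $V(\cdot|\bx)$
and $q(\by)$ denote the memoryless extensions. We begin with two estimates for a fixed
$\bx$. Fix a letter $x_0$ with $\Var(\eps|X=x_0)>0$. Call a string of length $\ell$
{\it rich} if each of its halves contains $x_0$ at least $p(x_0)\ell/4$ times.

\begin{lemma}
\label{steer}
There are constants $c_0,C_0$ with the following property. Let $\bx\in\calX^\ell$ be
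rich, $|z|\le c_0\ell$ and $C_0\le a\le\sqrt\ell$. Put
$\tilde\calE_k=\calE_k-\sum_{t\le k}\bar\eps(x_t)$. Then
\[
V\Big(|\tilde\calE_\ell-z|\le a,\ \max_k|\tilde\calE_k|\le|z|+C_0\sqrt\ell\,\Big|\,\bx\Big)
\ge\frac{c_0a}{\sqrt\ell}\,e^{-C_0z^2/\ell}.
\]
\end{lemma}

\begin{proof}
Tilt $V(\cdot|\bx)$ by $e^{\theta\tilde\calE_\ell}$. For $|\theta|\le1$, the sum over
each half has tilted variance between $c\ell$ and $C\ell$. So some $\theta$ with
$|\theta|\le C|z|/\ell$ makes the tilted mean of $\tilde\calE_\ell$ equal to $z$. The
tilted means of the increments have a common sign, so their partial sums lie between
$0$ and $z$. On the event in question, the density of the original law with respect to
the tilted one is at least $e^{-|\theta|(|z|+a)}\ge ce^{-Cz^2/\ell}$.

Center the increments under the tilted law. By the Berry--Esseen theorem, if $C_0$ is
large, their total lies in $[-a,a]$ with probability at least $ca/\sqrt\ell$. By the
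same theorem, the sum over either half lies in a given interval of length $2a$ with
probability at most $Ca/\sqrt\ell$. Suppose that the total lies in $[-a,a]$ and that
some partial sum exceeds $(u+1)\sqrt\ell$ in modulus. Then a forward partial sum of the
first half, or a backward partial sum of the second, exceeds $u\sqrt\ell$ in modulus.
By Kolmogorov's inequality and the independence of the halves, this joint event has
probability at most $Cu^{-2}a/\sqrt\ell$. Taking $u$ large completes the proof.
\end{proof}

\begin{lemma}
\label{tube}
Fix $B\ge2$. For every $\delta\in(0,1]$ and every $m$, there is a function
$r:\calX^m\to[1,m^{1/4}]\cup\{\infty\}$ such that
\begin{equation}
\label{tail}
\Pr\{r(\bX)>u\}\le Cue^{-c\delta^2u},\qquad 1\le u\le m^{1/4},
\end{equation}
and the following holds. If $r(\bx)<\infty$ and $|z|\le B\sqrt m$, then the tube
$\calT_z=\{\by:\max_k|\calE_k-kz/m|\le\delta\sqrt m\}$ satisfies
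\[
V(\calT_z|\bx)\ge e^{-Cr(\bx)},\qquad
V\big(\calT_z\cap\{|\calE_m-z|\le C_0\}\big|\bx\big)\ge m^{-1/2}e^{-Cr(\bx)}.
\]
The constants $c,C$ may depend on $B$, but not on $\delta$ or $m$.
\end{lemma}

\begin{proof}
For an integer $r\le m^{1/4}$, cut $\bx$ into $r$ pieces whose lengths $\ell_i$ differ
by at most one. Let $o_i$ be the largest modulus of a partial sum of $\bar\eps(x_t)$
within piece $i$. Call $r$ {\it suitable} if all pieces are rich,
$\max_io_i\le\delta\sqrt m/4$, and $\sum_io_i^2\le C_1m$. By Hoeffding's maximal
inequality, the independent RV's $o_i^2r/m$ have uniformly exponential tails. For a
large constant $C_1$, the three requirements therefore fail with probabilities at most
$Cre^{-cm/r}$, $2re^{-c\delta^2r}$ and $e^{-r}$, respectively. Let
$r_0=\lceil C_2\delta^{-2}\rceil$, with $C_2=C_2(B)$ large. Let $r(\bx)$ be the least
suitable integer in $[r_0,m^{1/4}]$, or $\infty$ if there is none. For $u\ge r_0$,
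(\ref{tail}) follows by testing $r=\lfloor u\rfloor$. For $u<r_0$ it is trivial once $C$
is large.

Let $r=r(\bx)<\infty$. Require that $|\calE_k-kz/m|\le\sqrt{\ell_i}$ at the end of each
piece $i$. If this holds for piece $i-1$, then the requirement for piece $i$ is that of
Lemma \ref{steer}, with $a=\sqrt{\ell_i}$ and a target $z_i$ that depends on the past
and satisfies $|z_i|\le o_i+C\sqrt{m/r}$. The lemma applies because
$\ell_i\ge m^{3/4}/2$ and $m\ge r_0^4$ is large. On the event of the lemma, throughout
piece $i$,
\[
|\calE_k-kz/m|\le2o_i+C\sqrt{m/r}\le\delta\sqrt m.
\]
The product of the conditional probabilities is at least
$\exp\{-Cr-C\sum_io_i^2r/m\}\ge e^{-Cr}$. For the second bound, use $a=C_0$ in the last
piece.
\end{proof}

A source block with $r(\bx)<\infty$ will be called {\it good}.

We now define the building block of the ensemble. Fix a large $M$, the function $F$ of
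Lemma \ref{dual}, and a sign $\pm$. Cut a block of length $m=M\ell$ into $M$
sub--blocks of length $\ell$. Let $N_k(x,y)$ count the occurrences of $(x,y)$ in
sub--block $k$, and put
\begin{equation}
\label{emp}
\omega_k=\pm(N_k-\ell\nu)/\sqrt\ell.
\end{equation}
In (\ref{gauss}), $\xi$ is then a function of $\bx$, $\eta$ is a function of $\by$, and
$S_k=\pm\calE_{k\ell}/\sqrt\ell$. The coding distribution on the block is
\begin{equation}
Q_\ell^\pm(\by)=f(\by)q(\by),\qquad
f(\by)=\frac{F(\eta(\by))}{\sum_{\by'}q(\by')F(\eta(\by'))}.
\end{equation}
The factor $f$ is bounded and bounded away from zero, uniformly in $\ell$. By the
central limit theorem, $f\ge1/3$ for large $\ell$. For a constant $H\ge3$, say that
$\by$ {\it climbs} if
\[
\pm\calE_k\ge-K\sqrt\ell\ \mbox{ for all }k\le m,\qquad
\sqrt m\le\pm\calE_m\le H\sqrt m.
\]
Let $G(\bx)=\sum_{\by\ {\rm climbs}}V(\by|\bx)f(\by)$, and call
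$\lambda(\bx)=\ln^+(1/G(\bx))$ the {\it cost} of the block. Take $r$ from Lemma
\ref{tube} with $B=2$ and $\delta=M^{-1/2}$. Every string in $\calT_{\pm2\sqrt m}$
climbs, so
\begin{equation}
\label{crude}
\lambda(\bx)\le\ln(1/\min f)+Cr(\bx).
\end{equation}

\begin{lemma}
\label{block}
For large $M$, one can choose $H=H(M)$ so that, for both signs,
\[
\limsup_{\ell\to\infty}\bE\{\lambda(\bX);\,\bX\mbox{ good}\}
\le(1+K^{-1/2})\Psi_M+C\sqrt K,
\]
with $C$ independent of $M$.
\end{lemma}

\begin{proof}
Let $A^H=A_M^+\cap\{S_M<H\sqrt M\}$ and $G^H(\xi)=\bE_\Pi\{F1_{A^H}|\xi\}$. As
$H\to\infty$, $G^H$ increases to $G^\infty=\bE_\Pi\{F1_{A_M^+}|\xi\}>0$. Since
$\bE G^\infty\le1$, we have $\bE\ln^+(1/G^\infty)\le1-\bE\ln G^\infty$. Choose first
$\theta>0$ and then $H$ so that
\begin{equation}
\label{thr}
\Pi(G^H\le\theta)<M^{-3},\qquad
\bE\ln^+\frac1{\max\{G^H,\theta\}}<2-\bE\ln G^\infty.
\end{equation}
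Let $\hat G(\bx)=\sum_{\by}V(\by|\bx)f(\by)1\{\omega\in A^H\}$. It depends on $\bx$ only
through $\xi(\bx)$. Suppose that $\ell\to\infty$ and $\xi(\bx)\to\xi$. Under
$V(\cdot|\bx)$, $\omega_k$ is a normalized sum of independent bounded vectors. Its mean
tends to the array $\xi_k(x)V(y|x)$, and its covariance tends to that of
$\Pi(\cdot|\xi)$. So $\omega$ converges in law to $\Pi(\cdot|\xi)$, and since $A^H$ is
open, $\liminf\hat G(\bx)\ge G^H(\xi)$. Now $\xi(\bX)$ converges in law to $\Pi_\xi$.
Skorokhod's representation and the reverse Fatou lemma show that, for large $\ell$,
(\ref{thr}) also holds with $\hat G(\bX)$ in place of $G^H$.

Next we control the energy inside the sub--blocks. Consider the sub--probability
measure
\[
p(\bx)\,1\{\hat G(\bx)>\theta\}\,V(\by|\bx)f(\by)1\{\omega\in A^H\}/\hat G(\bx).
\]
Under it, given all the counts $N_k$, the pairs within each sub--block are in uniformly
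random order. Let $T_i$ be the sum of the first $i$ energies of a sub--block, minus
$i/\ell$ times their total. Then $T_i/(\ell-i)$ is a martingale \cite{Serfling74}, with
increments at most $4b/\ell$ in modulus for $i\le\ell/2$. Apply Azuma's maximal
inequality to it and to its time reversal. The event that $\max_i|T_i|>K\sqrt\ell$ in
some sub--block has measure at most $4Me^{-K^2/(16b^2)}\le M^{-3}/2$. Off this event,
$\by$ climbs. Therefore
$\bE\{(1-G/\hat G)^+;\hat G>\theta\}\le M^{-3}/2$, and so
$\Pr\{\hat G>\theta,\ G<\hat G/2\}\le M^{-3}$.

Thus $\lambda\le\ln2+\ln^+(1/\max\{\hat G,\theta\})$ outside an event of probability at
most $2M^{-3}$. By (\ref{tail}) and (\ref{crude}),
$\bE\{\lambda^2;\mbox{good}\}\le C\delta^{-6}=CM^3$ for large $\ell$. By the
Cauchy--Schwarz inequality, the exceptional event contributes at most $C$. The lemma now
follows from (\ref{thr}) and (\ref{goodF}).
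\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $a=\lfloor M/(4K^2)\rfloor$. Since $\ln a/\ln M\to1$, Lemmas \ref{dual} and
\ref{block} allow us to fix $M$, with $a\ge2$, so that for both signs and all large
$\ell$,
\begin{equation}
\label{choice}
\tfrac12+2\,\bE\{\lambda;\mbox{good}\}/\ln a\le(\kappa+\kappa')/2.
\end{equation}
For the rest of this proof, constants may depend on $M$, $F$ and $H$, and $n$ is large.

{\it The ensemble.} Put $\ell_j=a^j$, $m_j=M\ell_j$ and $t_j=\sum_{0\le i<j}m_i$, and
note that $K\sqrt{\ell_j}\le\frac12\sqrt{m_{j-1}}$. Let $J$ be the largest integer with
$t_J\le n/3$. Then $J\le\ln n/\ln a$ and $m_{J-1}\ge n/(6a)$. For $0\le j<J$, the
$j$--th {\it front block} is $(t_j,t_{j+1}]$, and it carries $Q^+_{\ell_j}$. The $j$--th
{\it back block} is $(n-t_{j+1},n-t_j]$. It is read from right to left and carries
$Q^-_{\ell_j}$. The {\it middle block}, of length $m=n-2t_J$, carries $(Q^*)^m$. Let $Q$
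be the product of these distributions. On the middle block, use Lemma \ref{tube} with
$B=5H$ and $\delta=(24a)^{-1/2}$, and define its cost as
$\lambda_{\rm mid}=\frac12\ln n+Cr$, with the constant $C$ of that lemma.

Let $j_0$ be the least index with $t_{j_0}\ge\sqrt{\ln n}$. Given $\bx$, let $j_*$ be the
least $j\ge j_0$ such that all front and back blocks of index at least $j$ are good, and
put $t_*=t_{j_*}$. Call $\bx$ {\it typical} if $j_*<J$ and the middle block is good. By
(\ref{tail}), a block of length $k$ fails to be good with probability at most
$Ce^{-ck^{1/4}}$. Hence
\begin{equation}
\label{typ}
\Pr\{\bX\mbox{ is not typical}\}\le Ce^{-cn^{1/4}},\qquad
\|t_*\|_2\le t_{j_0}+C\sum_jt_{j+1}e^{-cm_j^{1/4}}=O(\sqrt{\ln n}).
\end{equation}

{\it The target paths.} Fix a typical $\bx$. Call the blocks in $(t_*,n-t_*]$ {\it
active}, and let $\Gamma\le Cn^{1/4}$ be their total cost. We define a law $\mu$ for the
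reproduction on this segment. Draw the active front and back blocks independently, each
from $V(\by|\bx)f(\by)1\{\by\mbox{ climbs}\}/G(\bx)$. Let $e_{\rm f}$ be the total
energy of these front blocks, and $-e_{\rm b}$ that of the back blocks. Both
$e_{\rm f}$ and $e_{\rm b}$ lie in $[\sqrt{m_{J-1}},4H\sqrt m]$, so
$z=\Gamma+e_{\rm b}-e_{\rm f}$ satisfies $|z|\le B\sqrt m$. Draw the middle block from
$V(\cdot|\bx)$ conditioned on $\calT_z\cap\{|\calE_m-z|\le C_0\}$.

Let $\hat\calE_k=\sum_{t_*<t\le k}\eps(x_t,y_t)$. On the support of $\mu$ we have
$|\hat\calE_{n-t_*}-\Gamma|\le C_0$, and
\begin{equation}
\label{heights}
\hat\calE_k\ge
\begin{cases}
\frac12\sqrt{m_{j-1}}-\sqrt{t_*}, & k\mbox{ in front block }j,\\
\frac12\sqrt{m_{J-1}}, & k\mbox{ in the middle block},\\
\Gamma-C_0+\frac12\sqrt{m_{j-1}}-\sqrt{t_*}, & k\mbox{ in back block }j.
\end{cases}
\end{equation}
Indeed, front block $j$ dips by at most $\frac12\sqrt{m_{j-1}}$. It starts at height at
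least $\sqrt{m_{j-1}}$, unless $j=j_*$, in which case $m_{j-1}\le t_*$. The third line is
the same argument read from the right. In the middle block, the path stays within
$\delta\sqrt m\le\frac12\sqrt{m_{J-1}}$ of the line from $e_{\rm f}$ to
$\Gamma+e_{\rm b}$.

Let $\by^k$ be the part of $\by$ in $(t_*,k]$. Let $\Gamma_k$ be the total cost of the
active blocks that meet $(t_*,k]$. On each front or back block,
$\mu\le e^\lambda fV$. On the middle block, $\mu\le e^{\lambda_{\rm mid}}V$, whatever the
other blocks are. Sum over the coordinates after $k$, and use
$V(y|x)=d\,q(y)e^{-\eps(x,y)}$. The factors $f$ of completed blocks cancel against those
of $Q$, and the block containing $k$ contributes at most $\max f/\min f$. This gives
\[
\mu(\by^k)/Q(\by^k)\le C\,d^{k-t_*}e^{\Gamma_k-\hat\calE_k}.
\]
By (\ref{crude}), $\Gamma_k\le Cm_j^{1/4}$ in front block $j$. Everywhere,
$\Gamma_k\le\Gamma\le Cm_J^{1/4}$. Counting the middle block as $j=J$, we obtain from
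(\ref{heights})
\begin{equation}
\Lambda\dfn\sum_{k=t_*}^{n-t_*}d^{-(k-t_*)}\,\bE_\mu\frac{\mu(\bY^k)}{Q(\bY^k)}
\le1+Ce^{\sqrt{t_*}}\sum_{j\ge1}m_j\exp\big\{Cm_j^{1/4}-\tfrac12\sqrt{m_{j-1}}\big\}
\le Ce^{\sqrt{t_*}}.
\end{equation}

{\it The second moment.} We weight the walks as in Lyons \cite{Lyons92}. Fix a node of
generation $t_*$. Let $\Xi$ be the average of $\mu(\by)/Q(\by)$ over all walks from this
node to generation $n-t_*$, where $\by$ is the label string of the walk. Then
$\bE\Xi=1$. The fraction of pairs of walks whose last common node is in generation $k$
is at most $d^{-(k-t_*)}$. For such a pair, the product of the two ratios has mean
$\bE_\mu\{\mu(\bY^k)/Q(\bY^k)\}$. So $\bE\Xi^2\le\Lambda$, and
$\Pr\{\Xi>0\}\ge1/\Lambda$. Since $t_*$ is a block boundary, the $d^{t_*}$ subtrees are
independent. The probability that none of them meets the support of $\mu$ is at most
$\exp\{-d^{t_*}/\Lambda\}\le n^{-3}$. Thus, for typical $\bx$, with probability at least
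$1-n^{-3}$,
\begin{equation}
\label{ub}
\Delta_n\le\Gamma+C_0+2bt_*.
\end{equation}

{\it Averaging over the source.} Let $\bar\Gamma$ be the total cost of the good blocks
among the middle block and the blocks of index at least $j_0$. For typical $\bx$,
$\Gamma\le\bar\Gamma$. By (\ref{choice}), $\bE\bar\Gamma\le\kappa'\ln n$. Moreover,
$\bar\Gamma$ is a sum of $O(\ln n)$ independent RV's, whose variances are bounded by
(\ref{tail}) and (\ref{crude}). Together with (\ref{typ}), (\ref{ub}) and
$|\Delta_n|\le bn$, this proves the $L^2$ bound.

By (\ref{tail}), with probability $1-O(n^{-2})$ every block longer than $\ln^5n$ is good,
and every good block has $r\le\ln^2n$. Then the right side of (\ref{ub}) is $O(\ln^5n)$.
This step does not use (\ref{choice}), so it applies also to $F\equiv1$ and $H=3$, that
is, to the i.i.d.\ ensemble. On the other hand, (\ref{kkt}) gives, for each fixed $\by$,
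\begin{equation}
\label{first}
\bE e^{-\calE_k}=d^{-k}\prod_{t\le k}w(y_t)\le d^{-k}.
\end{equation}
Hence $\Pr\{\Delta_n\le-2\ln n\}\le n^{-2}$. The Borel--Cantelli lemma completes the
proof.
\end{proof}

\subsection{The Converse Part}

It is convenient to prove the converse for a slightly larger class of codebooks.

\begin{proposition}
\label{conv}
Let $\calC_n$ be a union of two tree codebooks of depth $n$, and suppose that
$\|\Delta_n\|_2=O(\ln n)$. Then $\liminf_n\bE\Delta_n/\ln n\ge\frac12$. Under (A),
\[
\liminf_{n\to\infty}\frac{\bE\Delta_n}{\ln n}
\ge\frac12+2\limsup_{M\to\infty}\frac{\Psi_M}{\ln M}.
\]
\end{proposition}

The idea is to bound $\bE\Delta_n$ below by a divergence, and to charge this divergence
separately on each scale. Let $\bY$ be jointly distributed with the source in an
arbitrary way. For a set $I$ of positions, define
\begin{equation}
\label{DI}
\calD_I=D(P_{X_IY_I}\|P_{Y_I}\times W)+\bE\sum_{t\in I}\ln\frac1{w(Y_t)}
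=I(X_I;Y_I)-|I|R+\bE\sum_{t\in I}\eps(X_t,Y_t),
\end{equation}
where $W$ acts letter by letter. The equality follows from (\ref{energy}), and both
terms of the middle expression are nonnegative. Let $I_0,I_1,\ldots,I_s$ be a partition
of $I$, with $I_0$ possibly empty. Since the source is memoryless and
$H(X_I|Y_I)\le\sum_{j\ge1}H(X_{I_j}|Y_{I_j})+H(X_{I_0}|Y_I,X_{I\setminus I_0})$,
\begin{equation}
\label{super}
\calD_I\ge\sum_{j\ge1}\calD_{I_j}+D(P_{X_IY_I}\|\tilde P).
\end{equation}
Here $\tilde P$ keeps the law of $(Y_I,X_{I\setminus I_0})$ and redraws $X_{I_0}$ through
$W$. In particular, $\calD_I$ is increasing in $I$.

\begin{lemma}
\label{moment}
Assume (A). Let $N$ be the array of joint counts on a set $I$ of size $m$. Then
$\bE|N-m\nu|^2\le Cm(1+\calD_I)$. The number $N'$ of positions in $I$ with
$Y_t\notin\calY_0$ satisfies $\bE N'\le C\calD_I$.
\end{lemma}

\begin{proof}
The second claim follows from (\ref{DI}), because $w<1$ off $\calY_0$. It implies
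$\bE(N')^2\le Cm\calD_I$. Let $N_X,N_Y$ be the marginal counts, and put
$\tilde N(x,y)=N(x,y)-N_Y(y)W(x|y)$. Under $P_{Y_I}\times W$ and given $Y_I$, each entry
of $\tilde N$ is a sum of at most $m$ independent, centered, bounded terms. So
$e^{c|\tilde N|^2/m}$ has mean at most $2$ under that law. By the variational bound,
$\bE|\tilde N|^2\le Cm(1+\calD_I)$ under the true law. Finally,
\[
\sum_{y\in\calY_0}[N_Y(y)-mq(y)]W(x|y)
=[N_X(x)-mp(x)]-\sum_y\tilde N(x,y)-\sum_{y\notin\calY_0}N_Y(y)W(x|y).
\]
The right side has second moment at most $Cm(1+\calD_I)$. By linear independence, so
does $N_Y-mq$, and hence so does $N-m\nu$.
\end{proof}

\begin{lemma}
\label{limit}
Assume (A), and fix $M$ and a sign. For all large $\ell$, every joint law of the source
and a reproduction on a block $I$ of length $M\ell$ satisfies
$\calD_I+K\bE U^2\ge\Psi_M-1$, where $U$ is computed from
$S_k=\pm\calE_{k\ell}/\sqrt\ell$.
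\end{lemma}

\begin{proof}
Otherwise there are joint laws that violate the inequality along a sequence
$\ell\to\infty$. Their $\calD_I$ are bounded. Define $\omega$ by (\ref{emp}), now on
$\calX\times\calY$. By Lemma \ref{moment}, the laws of $\omega$ are tight, and the columns
outside $\calY_0$ tend to zero in probability. Along a subsequence, these laws converge
to a law $\mu$ on $\Omega^M$, which is admissible by the central limit theorem.

Under $P_{Y_I}\times W$, the law of $\eta$ is unchanged. In particular, the type of each
sub--block of $Y_I$ tends to $Q^*$ in probability. Given $Y_I$, $\zeta$ is a normalized
sum of independent, centered, bounded vectors, and its covariance tends to that of
$\Pi_\zeta$ in probability. So under $P_{Y_I}\times W$ the pair $(\eta,\zeta)$ converges
in law to $\mu_\eta\times\Pi_\zeta$. Data processing and the joint lower semicontinuity of
the divergence give $\calD(\mu)\le\liminf\calD_I$. Also
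$\bE_\mu U^2\le\liminf\bE U^2$. Thus $\calD(\mu)+K\bE_\mu U^2\le\Psi_M-1$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conv}]
Let $\bY$ be the best codeword for $\bX$, so that $\calE_n=\Delta_n$. As
$|\calC_n|\le2d^n$, (\ref{DI}) gives
\begin{equation}
\label{total}
\calD_{\{1,\ldots,n\}}\le\bE\Delta_n+\ln2=O(\ln n).
\end{equation}
The tree structure enters through $L=\max_{0\le k\le n}(-\calE_k)\ge0$. There are at most
$2d^k$ prefixes of length $k$, so (\ref{first}) gives $\bE e^L\le2n+1$. Hence
$\|L\|_2=O(\ln n)$.

{\it The two ends.} Assume (A), and fix a large $M$. Put
$\ell_j=\lceil\ln^2n\rceil(K^2M)^j$, $m_j=M\ell_j$ and $t_j=\sum_{0\le i<j}m_i$. Let $J$ be
the largest integer with $t_J\le n/3$, so that $J\sim\ln n/\ln(K^2M)$. Form front and
back blocks as before, and let $I_0$ be the middle block. Back blocks are again read from
right to left, with the minus sign.

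Consider either end, and let $\calD_j$ and $U_j$ refer to its $j$--th block. The signed
partial sums in this block have the form $\calE_t-\calE_{t_j}$ at the front, and
$\calE_t-\calE_{n-t_j}$ at the back. Since $\calE_t\ge-L$, the RV $\sqrt{\ell_j}\,U_j$ is at
most $L+|\Delta_n|$ plus the modulus of the total energy of blocks $0,\ldots,j-1$ at that
end. By Lemma \ref{moment} and $\bE_\nu\eps=0$, the energy of block $i$ has $L^2$ norm at
most $C\sqrt{m_i(1+\calD_i)}$. Also $m_i/\ell_j\le K^{-2}4^{i+1-j}$ for $i<j$. Therefore
\[
\|U_j\|_2\le\frac{\|L\|_2+\|\Delta_n\|_2}{\sqrt{\ell_j}}
+\frac CK\sum_{i<j}2^{i-j}\sqrt{1+\calD_i}.
\]
Let $\Sigma$ be the sum of the $\calD_j$ over both ends. Squaring and summing, we get
$\sum\bE U_j^2\le CK^{-2}(J+\Sigma)+O(1)$, with $C$ independent of $M$. Since
$\ell_0\to\infty$, Lemma \ref{limit} applies to all $2J$ blocks when $n$ is large. It
yields $2J(\Psi_M-1)\le(1+C/K)\Sigma+CJ/K+O(1)$, and so
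\begin{equation}
\label{ends}
\liminf_{n\to\infty}\frac{\Sigma}{\ln n}\ge\frac{2(\Psi_M-C)}{(1+C/K)\ln(K^2M)}.
\end{equation}

{\it The middle.} Let $\calB$ be the event that $|\calE_n|\le\ln^2n$ and that
$Y_t\in\calY_1$ for at least $cn$ positions $t\in I_0$. For small $c$, $\Pr(\calB)\to1$.
This follows from $\|\Delta_n\|_2=O(\ln n)$, from $Q^*(\calY_1)>0$, and from Lemma
\ref{moment} applied to $I_0$, together with (\ref{total}). Under $\tilde P$, given $\bY$
and the source outside $I_0$, $\calE_n$ is a sum of independent bounded RV's. When the
second condition of $\calB$ holds, its variance is at least $cn$. The Berry--Esseen
theorem gives $\tilde P(\calB)\le Cn^{-1/2}\ln^2n$. Hence
\begin{equation}
\label{mid}
D(P_{\bX\bY}\|\tilde P)\ge\Pr(\calB)\ln\frac1{\tilde P(\calB)}-\ln2
\ge\big(\tfrac12-o(1)\big)\ln n.
\end{equation}
Combine (\ref{super}), (\ref{total}), (\ref{ends}) and (\ref{mid}), and let $M\to\infty$.
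This proves the claim under (A).

Without (A), take $I_0=\{1,\ldots,n\}$. Letters outside $\calY_1$ have energy at least $R$,
and the others have energy at least $-b$. So for small $c$ and large $n$, the first
condition of $\calB$ implies the second. Again $\Pr(\calB)\to1$, and (\ref{mid}) gives the
bound $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $\bar\kappa=\frac12+2\limsup\Phi_M/\ln M$. By Lemma \ref{dual}, $\Phi_M$ may be
replaced here by $\Psi_M$. Under (B), $\Psi_M=0$, as shown at the end of the next
subsection, so that $\bar\kappa=1/2$. Fix $\kappa'>\kappa$. By part (a), there are
deterministic tree codes whose energies satisfy
$\|(\Delta'_n-\kappa'\ln n)^+\|_2=O(\sqrt{\ln n})$. Let $\Delta_n$ belong to an arbitrary
sequence of tree codes. The union of the two codebooks has energy
$\min\{\Delta_n,\Delta'_n\}\in[-L,\Delta'_n]$, whose $L^2$ norm is $O(\ln n)$. By
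Proposition \ref{conv}, for $\kappa''<\kappa$,
\[
\bar\kappa-o(1)\le\frac{\bE\min\{\Delta_n,\Delta'_n\}}{\ln n}
\le\kappa'-(\kappa'-\kappa'')\Pr\{\Delta_n\le\kappa''\ln n\}+o(1).
\]
Letting $n\to\infty$ and then $\kappa'\downarrow\kappa$ shows that $\bar\kappa=\kappa$ and
that the probability tends to zero. The left inequality gives
$\bE\Delta_n\ge(\kappa-o(1))\ln n$, while $\bE\Delta'_n\le(\kappa'+o(1))\ln n$. This proves
(\ref{expansion}).
\end{proof}

\subsection{The Value of the Constant}

\begin{proof}[Proof of Theorem \ref{value}]
(a) Under $\Pi$, the covariance of $\eta_k(y)$ and $\tilde s_k$ is $q(y)\phi(y)$, and
$\bE\phi(Y)=0$. If $\tau=0$, then $\tilde s$ is independent of $(\xi,\eta)$, so
$\bE\{F1_{A_M}|\xi\}=\bE\{F|\xi\}\,\Pi(A_M|\xi)$. By Jensen's inequality, $F\equiv1$ is then
optimal in (\ref{Phi}), and (\ref{wall}) gives $\gamma=\gamma_0$.

Let $\tau>0$, and let $d\mu/d\Pi=1_{A_M}/\Pi(A_M|\xi)$. By the chain rule,
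\begin{equation}
\label{gain}
\Psi_M\le\calD(\mu)=-\bE\ln\Pi(A_M|\xi)-D(\mu_\eta\|\Pi_\eta).
\end{equation}
Under $\Pi$, the RV's $\langle\eta_k,\phi\rangle$ are i.i.d.\ ${\cal N}(0,\tau^2)$. The
conditional mean of $\langle\eta_k,\phi\rangle$ given $(\xi,\tilde s)$ is
$\tau^2\tilde s_k/\sigma_Q^2$ plus a linear function of $\xi_k$. The density of $\mu$
depends only on $(\xi,\tilde s)$, and $\bE_\mu\xi=0$. Therefore
$\bE_\mu\langle\eta_k,\phi\rangle=\tau^2\bE_\mu s_k/\sigma_Q^2$. The variational bound and
Hardy's inequality give
\[
D(\mu_\eta\|\Pi_\eta)\ge\frac{\tau^2}{2\sigma_Q^4}\sum_{k\le M}(\bE_\mu s_k)^2
\ge\frac{\tau^2}{8\sigma_Q^4}\sum_{k\le M}\frac{(\bE_\mu S_k)^2}{k^2}.
\]
Under $\Pi$ and given $\xi$, both $1_{A_M}$ and $S_k^+$ are increasing functions of the
independent RV's $s_i$. By Harris's correlation inequality,
\[
\bE_\mu S_k\ge\bE_\mu S_k^+-1\ge\bE_\Pi S_k^+-1
=\sqrt{(\sigma_A^2+\sigma_Q^2)k/(2\pi)}-1.
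\]
Substituting in (\ref{gain}), and using (\ref{wall}) and Lemma \ref{dual}, we get
$\gamma\le\gamma_0-(\sigma_A^2+\sigma_Q^2)\tau^2/(16\pi\sigma_Q^4)$.

(b) By (\ref{gibbs}), there is an admissible $\mu$, carried by $A_M$, with
$\calD\dfn\calD(\mu)\le\Phi_M+1$. Since $\bE_\nu\{h|Y\}=0$, we have $S_k=S_k^h-S_k^g$,
where $S_k^h=\sum_{i\le k}\langle\zeta_i,h\rangle$ and
$S_k^g=\sum_{i\le k}\langle\xi_i,g\rangle$. Under $\mu$,
$S_k^g\sim{\cal N}(0,k\sigma_g^2)$. Also $D(\mu_\zeta\|\Pi_\zeta)\le\calD$. By the
inequalities of Talagrand and Hardy, $S^h$ can be coupled with a walk $S^0$, having
i.i.d.\ ${\cal N}(0,\sigma_h^2)$ steps, so that
\begin{equation}
\label{TH}
\sum_{k\le M}k^{-2}\|S_k^h-S_k^0\|_2^2\le8\sigma_h^2\,\calD.
\end{equation}
Since $S_k^h>S_k^g-1$,
\[
\|S_k^h-S_k^0\|_2\ge\|(S_k^h)^+\|_2-\|(S_k^0)^+\|_2\ge(\sigma_g-\sigma_h)\sqrt{k/2}-1.
\]
With (\ref{TH}), this gives $\gamma\ge\frac1{16}[(\sigma_g/\sigma_h-1)^+]^2$.

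To see that $\gamma>0$, let $J=\lfloor\log_4M\rfloor$. For $1\le j\le J$, let $k_j$ minimize
$\bE_\mu S_k$ over $4^j/2<k\le4^j$, and put $u_j=2^{-j}\bE_\mu(S_{k_j}+1)>0$. As
$\bE_\mu S_k=\bE(S_k^h-S_k^0)$, (\ref{TH}) gives $\sum_ju_j^2\le C(1+\calD)$. Under
$\mu_\eta\times\Pi_\zeta$ and given $\eta$, the steps $s_k$ are independent Gaussians of
variance $\bE\Var(\eps|Y)>0$. Also $k_j-k_{j-1}\ge4^{j-1}$, with $k_0=0$. So under this law
the density of $(S_{k_j})_{j\le J}$ is at most $\prod_j(C_12^{-j})$, for a constant $C_1$.
Consequently the RV
\[
1_{A_M}\exp\Big\{-eC_1\sum_j2^{-j}(S_{k_j}+1)\Big\}
\]
has mean at most $e^{-J}$ under this law. The variational bound now gives
$\calD\ge J-eC_1\sum_ju_j\ge J-C\sqrt{J(1+\calD)}$. Hence $1+\calD\ge cJ$, and $\gamma>0$.

(c) For small $u>0$, let $\nu_\pm$ be optimal joint laws at the rates $R\pm u$. By (B) and
convexity, their average is optimal at rate $R$. By the maximality of $\calY_0$, $\nu_-$ is
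therefore carried by $\calX\times\calY_0$. Under $\nu_-$ we have $I(X;Y)\le R-u$ and
$\bE\eps=\beta[D(R-u)-D(R)]=u$. So (\ref{DI}), for a single position, shows that the
backward channel of $\nu_-$ is $W$. The array $\nu_--\nu\in\Omega$ thus has $\xi=0$,
$\zeta=0$ and $s=u$. Starting from $\Pi$, add $t(\nu_--\nu)$ to $\omega_1$. The resulting law
is admissible and has $\calD=0$, and $\bE U^2\to0$ as $t\to\infty$. Hence $\Psi_M=0$, and
$\gamma=0$ by Lemma \ref{dual}.
\end{proof}

\section{Conclusion}

For finite--alphabet memoryless sources at interior rates, under (A) or (B), we have shown
the following. (i) The redundancy of the best tree code is
$(\kappa+o(1))|D'(R)|(\ln n)/n$, where $\kappa=\frac12+2\gamma$ and $\gamma$ is a
persistence exponent optimized over the law of the codeword. (ii) Delayless decoding
raises the coefficient above the block coding value at every nondegenerate point, and
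does not raise it inside a straight segment. (iii) The i.i.d.\ ensemble has the optimal
coefficient exactly when $\tau=0$.

Some questions remain. When both (A) and (B) fail, we have shown only that the normalized
redundancy lies asymptotically between $1/2$ and $\kappa$. We have no closed form for
$\gamma$ in general. Finally, the ensembles constructed here depend on the depth $n$, and
we do not know the best coefficient that a single infinite tree can attain at all depths.

\end{document}
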